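# Moderate Deviations with Feedback on General Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study codes of length $n$ whose rate is $\epsilon_n\to0$ below the capacity of a memoryless channel with general alphabets, finite capacity and no cost constraint. We assume that the random coding exponent is asymptotically quadratic at capacity. Without feedback, we prove the moderate deviation principle whenever $n\epsilon_n^2\to\infty$. With feedback, it holds for all such channels if and only if $n\epsilon_n^2/\log n\to\infty$. More precisely, if the information density has a uniformly bounded moment of order $s\in[1,2]$, then to first order feedback lowers the logarithm of the error probability by at most $(1/s-1/2)\log n$. For every $s\in[1,2)$ we construct a channel that attains this gain.

## I. INTRODUCTION

A code can be reliable even though its rate tends to capacity, provided that the gap closes slowly enough. Altuğ and Wagner [1] found the best decay of the error probability in this situation for discrete memoryless channels (DMCs). We ask how much of their theorem survives when the alphabets are general and the encoder has noiseless feedback. We first recall what is known.

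Strassen's normal approximation [2] fixes the error probability, and the theory of error exponents [3], [4] fixes the rate. Between them lie the rates $C-\epsilon_n$, where $C$ is the capacity and

$$\epsilon_n>0,\qquad \epsilon_n\to0,\qquad n\epsilon_n^2\to\infty. \tag{1}$$

For a DMC with dispersion $\sigma^2>0$, the least error probability at these rates satisfies the *moderate deviation principle*

$$-\log P_{\rm e}(n,C-\epsilon_n)=(1+o(1))\frac{n\epsilon_n^2}{2\sigma^2}. \tag{2}$$

This is due to Altuğ and Wagner [1] and to Polyanskiy and Verdú [5], who also treated the Gaussian channel. There are versions for quantum channels [6], [7] and Markov noise [8], as well as third-order refinements [9].

The delicate part of the range (1) is $n\epsilon_n^2=O(\log n)$. There a pre-factor that is polynomial in $n$ matters as much as the exponential term (cf. [1, Remark 2.2]). Nakiboğlu's sphere-packing bound for general alphabets [11], which develops Augustin's method [10], has such a pre-factor.

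With feedback, Nakiboğlu [11], [12] proved the sphere-packing bound for DMCs at fixed rates, with corrections of order $n^{-1/3}\log n$ in [12]. The fixed-rate problem for DMCs is studied further in [13]. Altuğ, Poor and Verdú [14] showed that feedback leaves (2) unchanged for certain DMCs. On the other hand, Wagner, Shende and Altuğ [15] showed that feedback can improve Strassen's second-order term. Their encoder switches to inputs of higher variance when the transmission is going badly.

We show that (2) holds for every memoryless channel of finite capacity, without a cost constraint, whose random coding exponent is asymptotically quadratic at capacity. With feedback the same is true if $n\epsilon_n^2/\log n\to\infty$, and it is false in general for every other sequence satisfying (1). A polynomial pre-factor is therefore unavoidable with feedback, and we find its worst-case degree in terms of the moments of the information density.

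An elementary example explains the difference. A gambler makes $n$ fair bets, risking at most one unit on each. If the bets are fixed in advance, an inequality of Feige [16] says that he ends less than one unit ahead with probability at least $1/13$, however large the prizes are. If he may adapt, he can always bet for the whole amount that he still needs, as in bold play [17]. He then ends $\sqrt n$ ahead except with probability about $n^{-1/2}$. In channel coding, the information density plays the role of the gambler's fortune.

Our construction applies the gambling idea of [15] to a channel with unbounded prizes. Our converse takes from [10]–[12] the idea of tilting toward Rényi centers whose order changes between subblocks. It takes from [4] the division of the block into two parts, the second of which must resolve a list. The new step is to choose the orders by an online rule, of the kind used in approachability [18] and online gradient methods [19]. This rule controls the tilting along every input sequence while changing the order a bounded number of times, so the tilting costs no polynomial pre-factor.

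Section II contains the definitions and the statements. Section III-A gives the construction, and Sections III-B and III-C prove the converse results.

**Notation:** Logarithms are natural. We write $u_+=\max\{u,0\}$ and $y^t=(y_1,\dots,y_t)$. Relative entropy is denoted by $D$ and the Rényi divergence of order $\alpha$ by $D_\alpha$.

## II. DEFINITIONS, MAIN RESULTS AND AUXILIARY RESULTS

### A. Definitions

A channel is a Markov kernel $x\mapsto W_x$ between standard Borel spaces $\mathcal X$ and $\mathcal Y$. It is used memorylessly, and every input sequence is allowed. A *feedback code* of length $n$ with $M$ messages consists of measurable maps $X_t=f_t(m,Y^{t-1})$ and a decoder $\varphi(Y^n)$. In a code *without feedback*, $f_t$ depends only on $m$. Error probabilities are averaged over a uniform message. Their infima over codes with $M\ge e^{nR}$ are denoted by $P_{\rm e}^{\rm fb}(n,R)$ and $P_{\rm e}(n,R)$, respectively.

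Below, $P$ ranges over finitely supported input distributions. We assume throughout that $C:=\sup_P I(P;W)$ is finite. With $\mu=\sum_xP(x)W_x$, define

$$E_{\rm o}(\rho):=\sup_P\;-\log\int\Big(\sum_xP(x)\Big(\frac{dW_x}{d\mu}\Big)^{\frac1{1+\rho}}\Big)^{1+\rho}d\mu, \tag{3}$$

$$E_{\rm r}(R):=\sup_{0\le\rho\le1}\{E_{\rm o}(\rho)-\rho R\},\qquad E_{\rm SP}(R):=\sup_{\rho\ge0}\{E_{\rm o}(\rho)-\rho R\}. \tag{4}$$

We use two published facts about these quantities. The first is the random coding bound [3, Chs. 5 and 7],

$$P_{\rm e}^{\rm fb}(n,R)\le P_{\rm e}(n,R)\le e^{-nE_{\rm r}(R)}. \tag{5}$$

The second is the minimax theorem [20, Theorem 1]. For $\rho>0$,

$$C=\min_Q\sup_xD(W_x\|Q),\qquad \frac{E_{\rm o}(\rho)}{\rho}=\min_Q\sup_xD_{\frac1{1+\rho}}(W_x\|Q), \tag{6}$$

and the minimizing probability measures are unique. We call them $Q_0$ and $Q_\rho$, respectively. Since $D_\alpha$ is nondecreasing in $\alpha$, the ratio $E_{\rm o}(\rho)/\rho$ is nonincreasing and at most $C$. Consequently,

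$$E_{\rm SP}(R)=E_{\rm r}(R)\quad\text{for }R\ge E_{\rm o}(1). \tag{7}$$

We say that $W$ is *quadratic with constant* $\sigma^2\in(0,\infty)$ if

$$\lim_{\epsilon\downarrow0}\frac{E_{\rm r}(C-\epsilon)}{\epsilon^2}=\frac1{2\sigma^2}. \tag{8}$$

The *information density* is $i(x,y):=\log\frac{dW_x}{dQ_0}(y)$. We say that $W$ has a *bounded moment of order* $s$ if

$$\sup_x\;\mathbb E_{W_x}\big|i(x,Y)-D(W_x\|Q_0)\big|^s<\infty. \tag{9}$$

This always holds for $s=1$, because $\mathbb E_{W_x}e^{-i(x,Y)}\le1$ and $D(W_x\|Q_0)\le C$.

### B. Statement of the Main Results

*Theorem 2.1:* For every $s\in[1,2)$ there is a channel of finite capacity with the following properties. It is quadratic with constant $\sigma^2=(\log2)^2/4$, it has a bounded moment of order $s$, and it obeys the strong converse even with feedback. Moreover, for every sequence satisfying (1),

$$-\log P_{\rm e}^{\rm fb}(n,C-\epsilon_n)\ge(1-o(1))\left[\frac{n\epsilon_n^2}{2\sigma^2}+\Big(\frac1s-\frac12\Big)\log n\right]. \tag{10}$$

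*Theorem 2.2:* Let $W$ have finite capacity and be quadratic with constant $\sigma^2$.

(a) Without feedback, (2) holds for every sequence satisfying (1).

(b) If $W$ has a bounded moment of order $s\in[1,2]$, then for every such sequence

$$-\log P_{\rm e}^{\rm fb}(n,C-\epsilon_n)\le(1+o(1))\left[\frac{n\epsilon_n^2}{2\sigma^2}+\Big(\frac1s-\frac12\Big)\log n\right]. \tag{11}$$

(c) The relation (2) holds for $P_{\rm e}^{\rm fb}$ along every such sequence if and only if $\liminf_nP_{\rm e}^{\rm fb}(n,C)>0$.

The proof of the converse also gives a finite-length bound, which needs neither (8) nor (9). Put $\Lambda_n:=C+\log n+2$.

*Theorem 2.3:* For every $\gamma\in(0,1]$ there is a constant $K$, depending only on $\gamma$, with the following property. For every channel of finite capacity, every $n$, and every $\epsilon$ with $K\Lambda_n/n\le\epsilon\le C$,

$$P_{\rm e}(n,C-\epsilon)\ge\frac1K\exp\{-(1+\gamma)nE_{\rm SP}(C-(1+\gamma)\epsilon)\}, \tag{12}$$

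$$P_{\rm e}^{\rm fb}(n,C-\epsilon)\ge\frac{\epsilon}{KC}\exp\{-(1+\gamma)nE_{\rm SP}(C-(1+\gamma)\epsilon)\}. \tag{13}$$

*Remark 2.1:* The bounds (10) and (11) match. Take $s=1$ and fix a sequence satisfying (1). Together with (5), they show that the moderate deviation principle holds with feedback for all quadratic channels exactly when $n\epsilon_n^2/\log n\to\infty$. They also show that the second moment is the lowest one that guarantees it throughout (1). ◇

*Remark 2.2:* A DMC with positive dispersion is quadratic, with the dispersion as its constant [1, eq. (24) and Proposition 3.1]. It also satisfies (9) with $s=2$. Hence feedback leaves (2) unchanged for every such DMC, including those whose second-order rate is improved in [15]. ◇

*Remark 2.3:* A bound like (12), with constants that depend on the alphabets, is the main step of the converse in [1]. The factor $\epsilon$ in (13) cannot be replaced by $\epsilon^\beta$ with $\beta<1$, as (10) shows for $s=1$ and $n\epsilon_n^2=\log\log n$. Our results do not cover cost constraints, and they do not address the zero-dispersion conjecture in [1, Remark 2.1]. ◇

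### C. Auxiliary Results

Fix $x$ and $\rho>0$. Let $\psi$ be the density, with respect to $Q_\rho$, of the absolutely continuous part of $W_x$. Let $V_{x,\rho}$ be the probability measure whose $Q_\rho$-density is proportional to $\psi^{1/(1+\rho)}$. Since the alphabets are standard Borel, these densities can be chosen jointly measurable in $(x,y)$. With expectations taken under $V_{x,\rho}$, put

$$L:=\log\frac{dV_{x,\rho}}{dW_x},\quad Z:=\log\frac{dV_{x,\rho}}{dQ_\rho},\quad \kappa(x,\rho):=\mathbb EL,\quad d(x,\rho):=C-\mathbb EZ.$$

Thus $\kappa$ is the price of the tilt and $d$ is the resulting shortfall from capacity.

*Lemma 2.1:* For all $x$, $\rho>0$ and $n\ge1$:

1) $\kappa\ge0$, $d\le C$, and $\kappa+\rho(C-d)\le E_{\rm o}(\rho)$.
2) $\rho^2\operatorname{Var}Z=\operatorname{Var}L\le(2+\rho\Lambda_n)\kappa+\rho^2\Lambda_n^2/n$.

*Proof:* See Appendix A. ∎

The next lemma concerns rates slightly above capacity. Let $p^{\rm fb}(n,g)$ be the infimum of the error probability over all lengths $r\in\{0,\dots,n\}$ and all feedback codes of length $r$ with at least $e^{rC+g}$ messages. Define $p(n,g)$ in the same way for codes without feedback. Both are nondecreasing in $g$.

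*Lemma 2.2:*

1) For every real $u$, a feedback code of length $r$ with $M$ messages has error probability at least $\Pr\{\sum_{t\le r}i(X_t,Y_t)\le u\}-e^u/M$.
2) If $g\ge4\Lambda_n$, then $p(n,g)\ge1/20$.
3) If $g\ge\log2$, then $p^{\rm fb}(n,g)\ge(g-\log2)/(nC+g)$.
4) If (9) holds with $s\in[1,2]$, then
$$-\log p^{\rm fb}(n,2\sqrt n)\le(1+o(1))\Big(\frac1s-\frac12\Big)\log n+O(1).$$

*Proof:* See Appendix B. ∎

## III. PROOFS OF THE RESULTS

### A. Proof of Theorem 2.1

*The channel.* For a *prize* $b\ge0$, define the *stake* and the *winning probability*

$$h(b):=\frac{(1+b)^{1-s}}{\log(e+b)}\in(0,1],\qquad w(b):=\frac{h(b)}{b+h(b)}.$$

The function $h$ is decreasing. Let $\mathbb T=[0,1)$, with addition modulo one. Let $\nu_b$ be the density on $\mathbb T$ that equals

- $3e^{b}$ on an initial interval of length $w(b)e^{-b}/3$, called the *winning interval*;
- $3e^{-h(b)}$ on the next interval, of length $(1-w(b))e^{h(b)}/3$;
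- zero elsewhere.

The two intervals fit in $\mathbb T$ because $e^{h(b)}<3$. If $N\sim\nu_b$, then $\xi:=\log(\nu_b(N)/3)$ equals $b$ with probability $w(b)$ and $-h(b)$ otherwise. Direct calculation gives

$$\mathbb E\xi=0,\qquad \mathbb E|\xi|\le2h(b),\qquad \mathbb E\xi^2=b\,h(b),\qquad \mathbb E|\xi|^s\le2. \tag{14}$$

The input of the channel is a triple $(a,u,b)\in\{0,1\}\times\mathbb T\times[0,\infty)$. The output has two independent components. The first is the bit $a$, erased with probability $1/2$. The second is $u+N$ with $N\sim\nu_b$.

Let $Q$ be the output law for uniform $(a,u)$. It does not depend on $b$. Put $\sigma:=\frac12\log2$, and let $\chi=-1$ if the bit is erased and $\chi=1$ otherwise. Then, for every input $x$,

$$\log\frac{dW_x}{dQ}(Y)=\log3+\sigma+\sigma\chi+\xi. \tag{15}$$

Hence $D(W_x\|Q)=\log3+\sigma$ for all $x$. The six inputs with $b=0$ and $u\in\{0,\frac13,\frac23\}$ form an erasure channel in parallel with a noiseless ternary channel, whose capacity has this same value. By (6), $C=\log3+\sigma$ and $Q_0=Q$. Now (9) follows from (14).

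The same six inputs give

$$E_{\rm o}(\rho)\ge\rho\log3-\log\frac{1+2^{-\rho}}2=\rho C-\log\cosh(\rho\sigma).$$

Equality holds. To see this, insert in (6) the product of the erasure channel's minimizer and Lebesgue measure. Rényi divergence is additive on products, and $D_\alpha(\nu_b\|{\rm Leb})\le D(\nu_b\|{\rm Leb})=\log3$ for $\alpha<1$. Thus (8) holds with constant $\sigma^2$.

For the strong converse, take any feedback encoder and split $\sum_{t\le n}\xi_t$ according to whether the prize at time $t$ is at most $\sqrt n$. By (14), the terms with small prizes form a martingale of variance at most $n^{3/2}$. The others have total $L^1$ norm at most $4n/\log n$. So $n^{-1}\sum_ti(X_t,Y_t)\to C$ in probability, uniformly over encoders. By item 1) of Lemma 2.2, $P_{\rm e}^{\rm fb}(n,R)\to1$ for every $R>C$.

*The code.* Let $\ell:=\log n$ and $\Delta:=n\epsilon_n-\ell^2$. By (1), $\Delta\sim n\epsilon_n$, and we take $n$ large enough that $\Delta>0$. Put

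$$H_t:=\Delta+\sigma\sum_{j\le t}\chi_j .$$

For each of $M=\lceil e^{n(C-\epsilon_n)}\rceil$ messages and each time, draw the pair $(a,u)$ independently and uniformly. The encoder uses the feedback to choose the prizes as follows.

It uses $b=0$ up to and including the first time $t_0<n$ at which

$$H_{t_0}<-2\ell\sqrt{n-t_0}. \tag{16}$$

If there is no such time, it uses $b=0$ throughout. After $t_0$ it uses the prizes

$$\beta_0:=2|H_{t_0}|,\qquad \beta_{j+1}:=\beta_j+h(\beta_j)$$

in turn, until the noise falls in the winning interval. It then returns to $b=0$.

A win recovers all earlier stakes and gives $\sum_t\xi_t=\beta_0$. Given the entire erasure pattern, the probability of losing all $r:=n-t_0$ bets is

$$\prod_{j<r}\frac{\beta_j}{\beta_j+h(\beta_j)}=\frac{\beta_0}{\beta_r}. \tag{17}$$

We use threshold decoding [21]. For each message, the decoder reconstructs the inputs $x_t$ that this message would have produced given $Y^n$, and computes the score $\prod_t\frac{dW_{x_t}}{dQ}(Y_t)$. It looks for a unique message with score at least $e^{nC-\Delta}$.

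The pairs $(a,u)$ of a wrong message are independent of $Y^n$, and its prize at time $t$ depends only on earlier pairs and outputs. Hence each factor of its score has conditional mean one. By Markov's inequality, some wrong message reaches the threshold with probability at most $(M-1)e^{-nC+\Delta}\le e^{-\ell^2}$. Using (15) and choosing a codebook that is no worse than the average, we get

$$P_{\rm e}^{\rm fb}(n,C-\epsilon_n)\le\Pr\Big\{H_n+\sum_{t\le n}\xi_t<0\Big\}+e^{-\ell^2}. \tag{18}$$

*The error probability.* Call the event in (18) a *failure*. Let $\mathcal E$ be the event that $|H_n-H_t|\le\ell\sqrt{n-t}$ for all $0\le t<n$. By Hoeffding's inequality, $\Pr(\mathcal E^c)\le2ne^{-\ell^2}$. Fix an erasure pattern in $\mathcal E$, and put $z:=-H_n$. Then $\Delta+z\le\ell\sqrt n$.

If betting starts, then (16) gives $|H_n-H_{t_0}|\le|H_{t_0}|/2$, and therefore

$$0<z\le\beta_0\le4z. \tag{19}$$

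So a win prevents failure. If $z\le0$, there is no betting and no failure.

Suppose that $z>3\ell$, and let $r'$ be the largest integer smaller than $z^2/(9\ell^2)$. Then $1\le r'\le n$ and

$$H_{n-r'}\le-z+\ell\sqrt{r'}<-2\ell\sqrt{r'}.$$

Hence betting starts, with $r\ge r'\ge z^2/(18\ell^2)$. We have $1\le\beta_r\le4\ell\sqrt n+n$, so $\log(e+\beta_r)\le2\ell$ for large $n$. Since $h$ is decreasing,

$$\beta_r\ge r\,h(\beta_r)\ge\frac{r\beta_r^{1-s}}{4\ell},\qquad\text{so that}\qquad\beta_r\ge\frac{z^{2/s}}{72\ell^3}.$$

By (17), (19) and $z\le\ell\sqrt n$, the conditional probability of failure is at most

$$288\,\ell^3z^{1-2/s}\le\frac{288\,\ell^4\,n^{1-1/s}}{z}. \tag{20}$$

It remains to average over $z$. For $q\in(0,1)$ with $qn$ an integer, Stirling's formula and Pinsker's inequality give

$$\binom n{qn}2^{-n}\le\frac{e^{-2n(q-1/2)^2}}{\sqrt{2\pi nq(1-q)}}.$$

For large $n$, each value $z>0$ with $\Delta+z\le\ell\sqrt n$ therefore has probability at most $n^{-1/2}e^{-\Delta^2/(2n\sigma^2)}$. The possible values of $z$ are spaced $2\sigma$ apart. There are $O(\ell)$ of them in $(0,3\ell]$, and the reciprocals of those in $(3\ell,\ell\sqrt n]$ sum to $O(\ell)$. Thus (18) and (20) yield

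$$P_{\rm e}^{\rm fb}(n,C-\epsilon_n)\le O(\ell^5)\,n^{\frac12-\frac1s}\,e^{-\Delta^2/(2n\sigma^2)}+(2n+1)e^{-\ell^2}.$$

This proves (10) along those $n$ for which $n\epsilon_n^2\le\ell^{3/2}$. Along the remaining $n$ we have $\log n=o(n\epsilon_n^2)$, and (10) follows from (5) and (8). ∎

### B. Reduction to Rates Above Capacity

All of the converse results follow from the next proposition.

*Proposition 3.1:* Let $k\ge12$ be an integer and $\eta:=1/k$. Let $F$ and $G$ be finite numbers with

$$G\ge k^7\Lambda_n,\qquad F\ge\max\{k^4,\;nE_{\rm SP}(C-G/n)\}. \tag{21}$$

Every feedback code of length $n$ with $\log M\ge nC-(1-6\eta)G$ has error probability at least

$$\tfrac12\,p^{\rm fb}(n,\eta G)\,e^{-(1+5\eta)F}.$$

For codes without feedback, the same holds with $p$ in place of $p^{\rm fb}$.

The proof has three steps. We first tilt the channel until a shortfall of about $G$ has accumulated, at a price of at most about $F$. We then show that the likelihood ratios stay near their means. Finally, we show that too many messages remain for the rest of the block to resolve.

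*Step 1: Choice of the tilts.* For $\theta\in[\eta,1-\eta]$, let $\rho=F/(\theta G)$. By (21), $E_{\rm o}(\rho)\le F/n+\rho(C-G/n)$. Substituting this in item 1) of Lemma 2.1 and dividing by $\rho G$ gives, for every $x$,

$$\theta\,\frac{\kappa(x,\rho)}F+(1-\theta)\,\frac1n\le\frac{d(x,\rho)}G. \tag{22}$$

The shortfall thus dominates a weighted average of price and elapsed time, and we may choose the weight. The next lemma adjusts the weight so that the shortfall nearly dominates each of the two separately.

*Lemma 3.1:* (Choice of the Tilts). There is a measurable rule that assigns to every $x^n$ a time $\tau\le n$ and a *schedule* $(\rho_1,\dots,\rho_\tau)$ with the following properties.

1) The event $\{t\le\tau\}$ and the value $\rho_t\in[F/G,\,kF/G]$ are determined by $x^{t-1}$.
2) At most $\exp(4k^5\Lambda_n)$ different schedules occur.
3) $\sum_{t\le\tau}\kappa(x_t,\rho_t)\le(1+4\eta)F$ and $\sum_{t\le\tau}d(x_t,\rho_t)\ge(1-3\eta)G$.

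*Proof:* See Appendix C. ∎

*Step 2: Concentration.* Let $\mathbb P$ be the law of the message and the outputs under the given code. Let $\mathbb V$ be their law when $Y_t$ is drawn from $V_{X_t,\rho_t}$ for $t\le\tau$, and from $W_{X_t}$ afterwards. This is well defined by item 1) of Lemma 3.1. Write $L_t$ and $Z_t$ for the variables $L$ and $Z$ at time $t$.

By Lemmas 2.1 and 3.1 and by (21), the conditional variances of $L_1,\dots,L_\tau$ given the past sum to at most

$$\Big(2+\frac{kF\Lambda_n}G\Big)2F+\Big(\frac{kF\Lambda_n}G\Big)^2\le(4\eta^4+2\eta^6+\eta^{12})F^2\le5\eta^4F^2 .$$

Since $\rho_t\ge F/G$, those of $Z_1,\dots,Z_\tau$ sum to at most $5\eta^4G^2$. Let $\mathcal G$ be the event

$$\sum_{t\le\tau}L_t\le(1+5\eta)F,\qquad\sum_{t\le\tau}Z_t\le\tau C-(1-4\eta)G. \tag{23}$$

Apply Chebyshev's inequality to the two centered sums, which are martingales. With item 3) of Lemma 3.1, this gives $\mathbb V(\mathcal G)\ge1-10\eta^2\ge3/4$.

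*Step 3: Counting messages.* Write $p_*:=p^{\rm fb}(n,\eta G)$. For a prefix $y^r$, let $e_m(y^r)$ be the probability of error when the transmission of $m$ continues over $W$ from that prefix. Call $m$ *safe* at $y^r$ if $e_m(y^r)<p_*$.

Fewer than $e^{(n-r)C+\eta G}$ messages are safe at any $y^r$. Otherwise their continuations would form a code of length $n-r$ that contradicts the definition of $p_*$.

Let $\mathcal S$ be the event that the transmitted message is safe at $Y^\tau$. Fix a schedule $\omega=(\rho_1,\dots,\rho_r)$. Given the message, and on the event that the schedule is $\omega$, the $\mathbb V$-law of $Y^r$ has density $\exp\sum_{t\le r}Z_t$ with respect to $Q_{\rho_1}\times\dots\times Q_{\rho_r}$. This product measure does not depend on the message. Summing over the safe messages and using (23), we get

$$\mathbb V(\mathcal G\cap\mathcal S\cap\{\text{schedule}=\omega\})\le\frac1M\,e^{rC-(1-4\eta)G}\,e^{(n-r)C+\eta G}\le e^{-\eta G}.$$

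Summing over $\omega$ gives $\mathbb V(\mathcal G\cap\mathcal S)\le\exp(4k^5\Lambda_n-k^6\Lambda_n)\le1/4$.

Hence $\mathbb V(\mathcal G\setminus\mathcal S)\ge1/2$. This event is determined by the message and $Y^\tau$, and after time $\tau$ the channel under $\mathbb V$ is $W$. Therefore $\mathbb V(\mathcal G\cap\{\text{error}\})\ge p_*/2$. Finally, $d\mathbb V/d\mathbb P=\exp\sum_{t\le\tau}L_t$, so (23) gives

$$\mathbb P(\text{error})\ge\tfrac12\,p_*\,e^{-(1+5\eta)F}.$$

If the code does not use feedback, then neither do its continuations, and we may take $p_*=p(n,\eta G)$. ∎

### C. Proofs of Theorems 2.2 and 2.3

Given $\gamma\in(0,1]$, let $k:=\lceil12/\gamma\rceil$. Then $(1-6\eta)(1+\gamma)\ge1$ and $5\eta\le\gamma$. Suppose that $n\epsilon\ge k^7\Lambda_n$. Proposition 3.1 with $G=(1+\gamma)n\epsilon$ and $F=k^4+nE_{\rm SP}(C-G/n)$ gives

$$P_{\rm e}^{\rm fb}(n,C-\epsilon)\ge\tfrac12e^{-2k^4}\,p^{\rm fb}(n,n\epsilon/k)\,\exp\{-(1+\gamma)nE_{\rm SP}(C-(1+\gamma)\epsilon)\}. \tag{24}$$

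The same holds for $P_{\rm e}$ with $p$ in place of $p^{\rm fb}$. Both bounds are trivial if the exponent is infinite.

By items 2) and 3) of Lemma 2.2, $p(n,n\epsilon/k)\ge1/20$ and, for $\epsilon\le C$, $p^{\rm fb}(n,n\epsilon/k)\ge\epsilon/(4kC)$. This proves Theorem 2.3 with $K=40ke^{2k^4}$.

We turn to Theorem 2.2. Since $E_{\rm r}(C-\epsilon)\ge E_{\rm o}(1)-C+\epsilon$, condition (8) forces $E_{\rm o}(1)<C$. By (7), condition (8) then holds for $E_{\rm SP}$ as well. Under (1) we eventually have $n\epsilon_n\ge k^7\Lambda_n$ and $n\epsilon_n/k\ge2\sqrt n$. So for each fixed $\gamma$, (24) gives

$$-\log P_{\rm e}^{\rm fb}(n,C-\epsilon_n)\le\big((1+\gamma)^3+o(1)\big)\frac{n\epsilon_n^2}{2\sigma^2}-\log p^{\rm fb}(n,2\sqrt n), \tag{25}$$

and likewise without feedback. As $\gamma$ is arbitrary, part (a) follows from (5) and item 2) of Lemma 2.2. Part (b) follows from item 4).

For part (c), suppose first that $P_{\rm e}^{\rm fb}(r,C)\ge c>0$ for all $r\ge r_0$. By item 3) of Lemma 2.2, $p^{\rm fb}(r_0,2\sqrt n)\to1$. Hence $p^{\rm fb}(n,2\sqrt n)\ge\min\{c,1/2\}$ for large $n$. Now (25) and (5) give (2) with feedback.

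Conversely, suppose that $\liminf_nP_{\rm e}^{\rm fb}(n,C)=0$. Choose an increasing sequence $n_j\ge j^2$ with $P_{\rm e}^{\rm fb}(n_j,C)\le e^{-j^2}$. Put $\epsilon_n=\sqrt{j/n}$ for $n_j\le n<n_{j+1}$. This sequence satisfies (1). At $n=n_j$, however, we have $-\log P_{\rm e}^{\rm fb}(n,C-\epsilon_n)\ge j\,n\epsilon_n^2$, so (2) fails. ∎

*Remark 3.1:* Condition (8) is also necessary for part (a). Suppose that (2) holds throughout (1). Every positive null sequence is a subsequence of one that satisfies (1). Hence (5) gives $\limsup_{\epsilon\downarrow0}E_{\rm r}(C-\epsilon)/\epsilon^2\le1/(2\sigma^2)$. This forces $E_{\rm o}(1)<C$, and then (7) and (12) give the matching lower limit. ◇

## APPENDIX A
### PROOF OF LEMMA 2.1

Let $\alpha=1/(1+\rho)$ and $\delta=D_\alpha(W_x\|Q_\rho)$. By (6), $\delta\le E_{\rm o}(\rho)/\rho\le C$. Almost surely under $V_{x,\rho}$, we have $Z=\alpha\log\psi+(1-\alpha)\delta$ and $L=Z-\log\psi$. Therefore

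$$L+\rho Z=\rho\delta. \tag{26}$$

Moreover, $\mathbb Ee^{-L}\le1$ and $\mathbb Ee^{-Z}\le1$. With (26), this shows that $L$ and $Z$ have moments of all orders. By Jensen's inequality their means are nonnegative. Taking expectations in (26) proves item 1), and taking variances proves the equality in item 2).

For all real $u$,

$$u^2\le(2+u_+)(e^{-u}-1+u). \tag{27}$$

For $u\le0$ this follows from the power series. For $u\ge0$, the right side minus the left is $(2+u)e^{-u}-2+u$. This vanishes at zero and has derivative $1-(1+u)e^{-u}\ge0$.

Let $U:=L/\rho=\delta-Z$, so that $\mathbb Ee^U\le e^C$. By (27),

$$\mathbb E[L^2;\,U\le\Lambda_n]\le(2+\rho\Lambda_n)\,\mathbb E[e^{-L}-1+L]\le(2+\rho\Lambda_n)\kappa.$$

Since $u^2e^{-u}$ decreases for $u\ge2$,

$$\mathbb E[L^2;\,U>\Lambda_n]\le\rho^2\Lambda_n^2e^{-\Lambda_n}\,\mathbb Ee^U\le\rho^2\Lambda_n^2/n.$$

Adding the two bounds proves item 2).

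## APPENDIX B
### PROOF OF LEMMA 2.2

Write $i_t=i(X_t,Y_t)$. Given the message, $Y^r$ has density $\exp\sum_ti_t$ with respect to $Q_0^r$.

1) This is Wolfowitz's argument [22]. The probability that $\sum_ti_t\le u$ and decoding is correct is at most $M^{-1}e^u\sum_mQ_0^r(\varphi^{-1}(m))\le e^u/M$.

2) Feige's inequality [16, Theorem 1] states that independent nonnegative random variables $U_t$ with means at most one satisfy

$$\Pr\Big\{\sum_tU_t<\sum_t\mathbb EU_t+1\Big\}\ge\frac1{13}.$$

Fix a message. Without feedback the $i_t$ are independent, with $\mathbb Ei_t\le C$ and $\Pr\{i_t<-u\}\le e^{-u}$. Hence

$$\mathbb E(i_t+\log n)_+\le C+\log n+1/n\le\Lambda_n.$$

Apply the inequality to $U_t=(i_t+\log n)_+/\Lambda_n$. Since $i_t\le\Lambda_nU_t-\log n$, we get $\sum_ti_t\le rC+2\Lambda_n$ with probability at least $1/13$. By item 1), the error probability is at least $1/13-e^{-4}\ge1/20$.

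3) The mutual information between the message and $Y^r$ is at most $\mathbb E\sum_ti_t\le rC$. By Fano's inequality, the error probability is at least

$$1-\frac{rC+\log2}{rC+g}\ge\frac{g-\log2}{nC+g}.$$

4) Let $A$ be the supremum in (9). Put $\zeta_t=i_t-D(W_{X_t}\|Q_0)$ and $N=\sum_{t\le r}\zeta_t$. Given the message and the past, $\zeta_t$ has mean zero and $e^{-\zeta_t}$ has mean at most $e^C$.

Let $\lambda=n^{-1/s}$. The quantity $e^{-\lambda z}-1+\lambda z$ is at most $(\lambda z)^s$ for $z\ge0$, and at most $\lambda^2e^{-z}$ for $z<0$. So the conditional mean of $e^{-\lambda\zeta_t}$ is at most $1+(A+e^C)/n$. It follows that

$$\mathbb Ee^{-\lambda N}\le B:=\exp(A+e^C).$$

Put $u=\lambda\sqrt n=n^{1/2-1/s}\le1$ and $v=\log(2B/u)$. Pointwise,

$$u-\lambda N\le(u+v)\,\mathbf 1\{N<\sqrt n\}+e^{-\lambda N-v}.$$

Taking expectations gives $u\le(1+v)\Pr\{N<\sqrt n\}+u/2$. Also, $N<\sqrt n$ implies $\sum_ti_t\le rC+\sqrt n$. By item 1),

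$$p^{\rm fb}(n,2\sqrt n)\ge\frac{u}{2(1+v)}-e^{-\sqrt n}.$$

The first term is a positive constant if $s=2$, and it is of order $n^{1/2-1/s}/\log n$ if $s<2$. This proves item 4).

## APPENDIX C
### PROOF OF LEMMA 3.1

Let $J:=4k^4$. Write $\kappa_t=\kappa(x_t,\rho_t)$, $d_t=d(x_t,\rho_t)$ and $S_t=\sum_{t'\le t}d_{t'}/G$, with $S_0=0$. Let $\tau$ be the first $t$ with $S_t\ge1$, or $n$ if there is none. A time $t\le\tau$ belongs to *epoch* $j=\lfloor JS_{t-1}\rfloor+1\le J$. Throughout epoch $j$ we use $\rho_t=F/(\theta_jG)$, with a weight $\theta_j\in[\eta,1-\eta]$ specified below.

By (22), Lemma 2.1 and (21), we have $0\le d_t/G\le C/G\le1/J$. The epochs are therefore consecutive intervals, none is skipped, and $S_\tau\le1+1/J$. Let $A_j$, $T_j$ and $B_j$ be the sums of $\kappa_t/F$, $1/n$ and $d_t/G$ over epoch $j$. Then $B_j\le2/J$, and (22) gives

$$\theta_jA_j+(1-\theta_j)T_j\le B_j,\qquad\text{hence}\qquad 0\le A_j,\,T_j\le kB_j\le2k/J. \tag{28}$$

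Set $\phi_1=1/2$, and let $\phi_{j+1}$ be the point of $[\eta,1-\eta]$ nearest to $\phi_j+k(A_j-T_j)$. Put $\theta_j=\lfloor k^2\phi_j\rfloor/k^2$, which also lies in $[\eta,1-\eta]$.

Item 1) holds by construction. A schedule is determined by the length and the weight of each epoch. There are thus at most $((n+1)k^2)^J\le e^{Jk\Lambda_n}$ schedules, which is item 2).

For item 3) we use the standard analysis of projected gradient steps [19]. For every $\phi\in[\eta,1-\eta]$,

$$(\phi_{j+1}-\phi)^2\le(\phi_j-\phi)^2+2k(\phi_j-\phi)(A_j-T_j)+k^2(A_j-T_j)^2.$$

Summing over the epochs and using (28),

$$\sum_j(\phi-\phi_j)(A_j-T_j)\le\frac1{8k}+\frac{2k^3}J\le\eta. \tag{29}$$

Since $0\le\phi_j-\theta_j\le k^{-2}$, (28) also gives $\phi_jA_j+(1-\phi_j)T_j\le(1+\eta)B_j$. Summing this over $j$ and adding (29), we obtain

$$\phi\sum_{t\le\tau}\frac{\kappa_t}F+(1-\phi)\frac\tau n\le(1+\eta)S_\tau+\eta. \tag{30}$$

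Taking $\phi=1-\eta$ in (30) gives

$$\sum_{t\le\tau}\frac{\kappa_t}F\le\frac{(1+\eta)(1+1/J)+\eta}{1-\eta}\le1+4\eta.$$

If $\tau<n$, then $S_\tau\ge1$. If $\tau=n$, then taking $\phi=\eta$ in (30) gives $S_\tau\ge(1-2\eta)/(1+\eta)\ge1-3\eta$. This proves item 3).
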